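# A Gaussian comparison theorem for tail-dependent statistical functionals under second-moment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider statistical functionals that depend on a law $\mu$ through a vector $\int\psi\,d\mu$ of generalized moments, assuming only that the second moment matrix of $\psi$ is at most the identity. We show that every Hilbert-valued estimator for the associated Gaussian shift model can be converted into an estimator for this class whose mean squared error is, at each $\mu$, at most twice as large. This holds for all sample sizes and dimensions, and the functional need not be continuous. Error probabilities transfer up to a factor proportional to the number of acceptable decisions, and a variant that tolerates adversarial outliers gives a finite-sample form of Hampel's theorem. Consequently, under a known covariance bound the Gaussian model is least favorable up to explicit factors, provided that the means are bounded or the dimension is a small fraction of the sample size. In particular, under such a bound a mean in $\mathbb R^d$ can be estimated at confidence $1-e^{-t}$ with the Gaussian leading constant when $d=o(t)$ and $t=o(n)$. Finally, for Poisson samples from densities bounded away from zero and infinity, the minimax squared error of any bounded Hilbert-valued functional lies between its values in two white noise models, with no smoothness assumption.

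*Key words:* Hampel's theorem, least favorable model, heavy tails, adversarial contamination, Gaussian shift model, Poissonization, von Mises expansion, white noise

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with law $\mu$, let $\psi$ be a map into $\mathbb R^d$, and suppose that we wish to estimate
$$T(\mu)=\tau(\theta(\mu)),\qquad \theta(\mu):=\int\psi\,d\mu .$$
Means, covariances and their spectral functions are of this form. When $\psi$ is unbounded, such a functional typically depends on the tails of $\mu$, and its plug-in estimator is not robust in the sense of Hampel [6].

Krätschmer, Schied and Zähle [11,12] showed that qualitative robustness is restored when $\mu$ ranges over a class defined by a moment bound. Their argument combines continuity of $T$ with a uniform Glivenko–Cantelli theorem for that class. It leaves open the quantitative question from which robust statistics started [7]: how much accuracy is lost when an ideal Gaussian model is replaced by the whole class? Continuity alone cannot answer this. In high dimension the empirical mean of $\psi$ may be far from $\theta(\mu)$ although $T(\mu)$ can be estimated well, and the best Gaussian procedures often exploit exact properties of the normal distribution.

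The question has so far been studied one family of functionals at a time; see Section 3.1. The aim of this article is to answer it for all $\tau$ at once, under the condition
$$\int\psi\psi^{\top}d\mu\preceq I. \tag{1}$$
Let $Y\sim N(\theta(\mu),n^{-1}I)$. From any Hilbert-valued estimator $f(Y)$ we construct an estimator $\hat f_n(X_1,\dots,X_n)$ such that
$$\mathbb E|\hat f_n-T(\mu)|^2\le 2\,\mathbb E|f(Y)-T(\mu)|^2\qquad\text{for every }\mu\text{ satisfying (1)}. \tag{2}$$
Nothing is assumed about $\tau$, about $d$, or about the dependence between the coordinates of $\psi$ beyond (1). The factor $2$ becomes $1+o(1)$ if the Gaussian sample size is reduced to $n-n^{2/3}$. Since (2) holds at each $\mu$ separately, oracle inequalities and adaptivity are inherited too.

The construction rests on a random *signed* density that is unbiased for the law of $Y$ and acts as a contraction in $L^2$. We give two ways of extracting a decision from it. The first preserves Gaussian error probabilities up to a factor proportional to the number of acceptable decisions (Theorem 2.4). The second works in Hilbert spaces, loses universal constants, and tolerates $k$ arbitrary outliers if the Gaussian error is measured in $L^{4k}$ (Theorem 2.5).

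Section 3 turns these results into two-sided minimax comparisons under a known covariance bound. There we assume that the means are bounded or that $d/n$ is small, and we show that some such restriction is needed. Section 4 contains examples. One of them closes the gap in the leading constant for multivariate mean estimation left by Gupta, Hopkins and Price [5], in the range $d=o(t)$, $t=o(n)$. Section 5 proves a reverse comparison as well, and relates density models to white noise for densities bounded above and below.

The computation at the heart of the proof is classical. It is the equality of the inner products of Gaussian and Poisson exponentials, which identifies both $L^2$-spaces with a Fock space [8,14,20]. That identification depends on $\mu$. The point used here is that its composition with a suitable Gaussian conditional expectation does not, and therefore defines an estimator. The parallel between Hermite and Charlier polynomials is familiar in functional estimation [23], and Kunisky [13] used it to compare low-degree likelihood ratios against product null hypotheses. Comparing experiments through second moments is also related to the "less noisy" order of channels [18]. We are not aware of an earlier comparison that covers arbitrary functionals and unknown heavy-tailed laws.

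Our estimators need the moment bound to be known, and we make no claim about their computational cost. Moments of order less than two are not treated.

## 2 Gaussian comparison and a finite-sample Hampel theorem

Let $(S,\mathcal S)$ be a measurable space and $\psi:S\to\mathbb R^d$ a measurable map. Let $\mathbf H$ be a real separable Hilbert space. Euclidean and Hilbert norms are denoted by $|\cdot|$. Estimators and decision rules may use auxiliary randomization.

**Definition 2.1 (Moment class)** *The class $\mathcal M_\psi$ consists of all probability measures $\mu$ on $S$ such that $\int\langle v,\psi\rangle^2d\mu\le|v|^2$ for every $v\in\mathbb R^d$.*

For a scalar weight function $\psi$ this is the class $\mathcal M_{1,\kappa}^{\psi^p}$ of [11] with $p=2$ and $\kappa=1$. Any other positive definite bound in (1) can be absorbed into $\psi$.

Under $\mathbb P_\mu$, the variables $X_1,X_2,\dots$ are i.i.d. with law $\mu$, and $N_s$ is an independent Poisson variable with mean $s>0$. Under $\mathbb P_{\theta,s}$, the variable $Y$ has law $N(\theta,s^{-1}I)$. We write $\varphi_s$ for the density of $N(0,s^{-1}I)$ and put
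$$\beta(s,n):=1/\mathbb P[N_s\le n].$$
An integer $n$ is a median of $N_n$, so $\beta(s,n)\le2$ for $s\le n$. By Chebyshev's inequality, $\beta(n-n^{2/3},n)\to1$.

**Definition 2.2 (Transfer operator)** *For $l\ge0$ and $x=(x_1,\dots,x_l)\in S^l$ let*
$$p_x:=\prod_{j=1}^l\Big(1-\frac1s\,\partial_{\psi(x_j)}\Big)\varphi_s,\qquad A_sf(x):=\int f(y)\,p_x(y)\,dy, \tag{3}$$
*where $\partial_v$ is the derivative in direction $v$ and $f:\mathbb R^d\to\mathbf H$ is measurable.*

The function $p_x$ is a polynomial times $\varphi_s$. It integrates to one but may be negative. For every $\theta$, the Cauchy–Schwarz inequality gives
$$\int|f|\,|p_x|\,dy\le\big(\mathbb E_{\theta,s}|f(Y)|^2\big)^{1/2}\Big(\int\frac{p_x(y)^2}{\varphi_s(y-\theta)}\,dy\Big)^{1/2}, \tag{4}$$
and the last integral is finite. Thus $A_sf$ is defined at every $x$ as soon as $f(Y)$ is square integrable for one value of $\theta$.

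**Theorem 2.3 (Comparison theorem)** *Let $\mu\in\mathcal M_\psi$ and $\theta=\theta(\mu)$, and suppose that $\mathbb E_{\theta,s}|f(Y)|^2<\infty$. Then $A_sf(X_1,\dots,X_{N_s})$ has expectation $\mathbb E_{\theta,s}f(Y)$, and*
$$\mathbb E_\mu\big|A_sf(X_1,\dots,X_{N_s})-a\big|^2\le\mathbb E_{\theta,s}|f(Y)-a|^2\qquad\text{for all }a\in\mathbf H. \tag{5}$$
*For every $n$, the estimator*
$$\hat f_n:=\beta(s,n)\sum_{l=0}^n\mathbb P[N_s=l]\,A_sf(X_1,\dots,X_l)$$
*therefore satisfies $\mathbb E_\mu|\hat f_n-a|^2\le\beta(s,n)\,\mathbb E_{\theta,s}|f(Y)-a|^2$ for all $a\in\mathbf H$.*

Section A.1 contains the proof. Taking $s=n$ and $a=T(\mu)$ gives (2).

Although (5) concerns second moments only, it also controls rare events, because it applies to indicator functions.

**Theorem 2.4 (Error probabilities)** *Let $0<s\le n$, and let $D$ be a decision rule based on $Y$ with values in a countable set $\mathcal A$. There is a rule $\hat D_n$ based on $X_1,\dots,X_n$ such that, for all $\mu\in\mathcal M_\psi$ and all nonempty finite $F\subset\mathcal A$,*
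$$\mathbb P_\mu[\hat D_n\notin F]\le2(\#F+1)\,\mathbb P_{\theta(\mu),s}[D\notin F].$$

This is proved in Section A.2. The size of $\mathcal A$ plays no role. In particular, any Gaussian test among countably many disjoint composite hypotheses can be transferred at the same sample size, with each error probability multiplied by at most $4$.

For a real-valued $f$, let $D$ be the point of $h\mathbb Z$ nearest to $f(Y)$, where $h>0$. The resulting single estimator satisfies
$$\mathbb P_\mu\big[|\hat D_n-a|>r+h/2\big]\le(4r/h+6)\,\mathbb P_{\theta(\mu),s}\big[|f(Y)-a|>r\big]$$
for all $a\in\mathbb R$ and $r>0$ simultaneously.

We now allow the sample to be corrupted.

**Theorem 2.5 (Outliers)** *Let $k\ge1$ and $n\ge4k$ be integers, let $f:\mathbb R^d\to\mathbf H$ be measurable, and let $T:\mathcal M_\psi\to\mathbf H$. Put*
$$r_k(\mu):=\big(\mathbb E_{\theta(\mu),n/4}|f(Y)-T(\mu)|^{4k}\big)^{1/(4k)}.$$
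*There is an estimator $\hat T_n$, depending only on $f,\psi,n,k$, with the following property. For each $\mu\in\mathcal M_\psi$ there is a random variable $\Delta$ with*
$$\big(\mathbb E_\mu\Delta^{2k}\big)^{1/(2k)}\le85\,r_k(\mu)$$
*such that $|\hat T_n(x')-T(\mu)|\le\Delta$ for every $x'\in S^n$ that differs from $(X_1,\dots,X_n)$ in at most $k$ places.*

The proof is given in Section A.3. The corruption may depend on the entire sample and on the auxiliary randomization. The theorem yields an inequality of Hampel type in which the contaminated law is subject to no moment condition. Here $d_{\rm TV}(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$, and $d_{\rm Proh}$ is the Prohorov metric on $\mathbf H$.

**Corollary 2.6 (Finite-sample Hampel theorem)** *In the setting of Theorem 2.5, let $\mu\in\mathcal M_\psi$ and let $\nu$ be any probability measure on $S$. Then*
$$d_{\rm TV}(\mu,\nu)\le\frac{k}{8n}\quad\Longrightarrow\quad d_{\rm Proh}\big(\mathrm{law}\{\hat T_n|\mu\},\mathrm{law}\{\hat T_n|\nu\}\big)\le\max\{300\,r_k(\mu),\,2e^{-k}\}.$$

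**Proof** Couple the two samples maximally, one coordinate at a time. They differ in more than $k$ places with probability at most $\binom nk(k/8n)^k\le(e/8)^k\le e^{-k}$. By Markov's inequality,
$$\mathbb P_\mu[\Delta>150\,r_k(\mu)]\le(85/150)^{2k}\le e^{-k}.$$
Outside these two events, the two estimates, computed with the same randomization, are within $300\,r_k(\mu)$ of each other. □

**Remark 2.7** *(A terminating von Mises expansion)* Put $\bar f(z):=\mathbb E_{z,s}f(Y)$. Expanding the product in (3) gives
$$A_sf(x_1,\dots,x_l)=\sum_{J\subset\{1,\dots,l\}}s^{-\#J}\,D^{\#J}\bar f(0)\big[\psi(x_j):j\in J\big].$$
This is the Taylor series of the smoothed functional $\bar f\circ\theta$, with powers of $\mu$ replaced by sums over distinct observations. The notion of infinitesimal robustness in [11] asks for derivatives of $T$ itself. Here Gaussian smoothing supplies them. ◇

## 3 Minimax risks under a covariance bound

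For $\Theta\subset\mathbb R^d$, let $\mathcal M(\Theta)$ be the class of laws on $\mathbb R^d$ with mean in $\Theta$ and covariance matrix at most $I$. We estimate $\tau(\theta)$, where $\theta$ is the mean and $\tau$ is an arbitrary map on $\Theta$.

For $\mathbf H$-valued $\tau$, let $R(n)$ be the minimax mean squared error over $\mathcal M(\Theta)$ with $n$ observations. Let $R_G(s)$ be the same quantity in the model $(\mathbb P_{\theta,s})_{\theta\in\Theta}$.

For $\tau$ with values in a normed space, let $e(n,r,k)$ be the minimax outer probability that the error exceeds $r$ for some replacement of at most $k$ observations. Let $e_G(s,r)$ be the minimax probability of an error larger than $r$ in the Gaussian model.

The laws $N(\theta,I)$, $\theta\in\Theta$, belong to $\mathcal M(\Theta)$, and the sample mean is sufficient for them. Hence
$$R_G(n)\le R(n),\qquad e_G(n,r)\le e(n,r,k). \tag{6}$$
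We are interested in the opposite direction.

### 3.1 Known results

For the mean itself, Catoni [3] attained the Gaussian leading constant in dimension one. Lugosi and Mendelson [16,17] attained the Gaussian rate in every dimension and also treated adversarial contamination. Lee and Valiant [15] obtained the Gaussian constant when the dimension is very large compared with the logarithm of the inverse error probability. In the opposite regime, combining one-dimensional estimators loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [5] improved on this factor without reaching $1$.

Further results cover V-functionals [10], covariance matrices [19], moment tensors [22] and smooth functionals of a mean [4]. Several of these estimators do not require a known covariance bound, so the results below do not contain them. What is new is that $\tau$ and the shape of $\Theta$ are arbitrary.

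### 3.2 Bounded parameter sets

**Corollary 3.1** *Suppose that $\Theta$ lies in a Euclidean ball of radius $\rho$. The dimension $d$ is arbitrary.*

*(i) If $\tau$ is $\mathbf H$-valued, then for every $s>0$*
$$R(n)\le\beta(s,n)\,R_G\Big(\frac s{1+\rho^2}\Big).$$

*(ii) If $\tau$ takes values in an $m$-dimensional normed space, then for $r>0$ and $0<\eta\le1$*
$$e\big(n,(1+\eta)r,0\big)\le4(5/\eta)^m\,e_G\Big(\frac n{1+\rho^2},r\Big).$$

*(iii) In the setting of (ii), for $1\le k\le n/4$,*
$$e\big(n,3(1+\eta)r,k\big)\le4\cdot16^k(5/\eta)^m\,e_G\Big(\frac n{4(1+\rho^2)},r\Big).$$

**Proof** Let $\theta_0$ be the center of the ball and put $\psi(x):=(x-\theta_0)/\sqrt{1+\rho^2}$. Then $\mathcal M(\Theta)\subset\mathcal M_\psi$. The map $y\mapsto\theta_0+\sqrt{1+\rho^2}\,y$ sends $N(\int\psi\,d\mu,s^{-1}I)$ to $N(\theta,(1+\rho^2)s^{-1}I)$. Thus (i) follows from Theorem 2.3, since randomization does not reduce mean squared error.

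For (ii), round a Gaussian estimator to a nearest point of a maximal $\eta r$-separated subset of the target space. Let $F$ consist of the points of this subset within distance $(1+\eta)r$ of $\tau(\theta)$. If the Gaussian error is at most $r$, the rounded value lies in $F$. Comparing volumes gives $\#F\le(3+2/\eta)^m\le(5/\eta)^m$. Now apply Theorem 2.4 with $s=n$.

For (iii), use the same construction with $s=n/4$ on the subsamples of Lemma A.2, and take a union bound over these at most $16^k$ subsamples. □

**Remark 3.2** *(The role of $\rho$)* For large $\rho$, the factor $1+\rho^2$ in the sample size is optimal up to a logarithm. Consider testing $\theta=0$ against $\theta\in\{\rho e_1,\dots,\rho e_d\}$ as $d\to\infty$. For Gaussian data, the largest coordinate of the sample mean gives a consistent test if $n\rho^2\ge3\log d$.

Now let $\mu_0$ have independent coordinates, each equal to $\rho$ with probability $q=(1+\rho^2)^{-1}$ and to $-1/\rho$ otherwise. Let $\mu_j$ be obtained from $\mu_0$ by fixing the $j$th coordinate at $\rho$. These laws have means $0$ and $\rho e_j$ and covariance at most $I$. The density of $d^{-1}\sum_j\mu_j^{\otimes n}$ with respect to $\mu_0^{\otimes n}$ has variance at most $q^{-n}/d$. So no test is consistent if $(1+\rho^2)^n=o(d)$. ◇

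### 3.3 Unbounded parameter sets

If $d/n$ is small, a preliminary estimate makes $\rho$ small.

**Corollary 3.3** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. If $d\le cn$, $\Theta\subset\mathbb R^d$ is arbitrary, and $\tau$ takes values in an $m$-dimensional normed space, then for all $r>0$*
$$e\big(n,(1+\eta)r,0\big)\le4(5/\eta)^m\,e_G\big((1-\eta)n,r\big)+e^{-cn}.$$

**Proof** By [16] there is a universal constant $K$ such that, for $t\ge1$ and $l\ge Kt$, some estimator based on $l$ observations has Euclidean error at most $K\sqrt{(d+t)/l}$ with probability at least $1-e^{-t}$, for every law with covariance at most $I$. Apply it to the first $\lfloor\eta n/2\rfloor$ observations with $t=cn$. For sufficiently small $c$, the resulting estimate $\theta_0$ satisfies $|\theta_0-\theta|^2\le\eta/2$ with probability at least $1-e^{-cn}$.

Condition on such a value of $\theta_0$. Then $\mu\in\mathcal M_\psi$ for $\psi(x)=(x-\theta_0)/\sqrt{1+\eta/2}$. At least $(1-\eta/2)n$ observations remain, and this exceeds $s:=(1+\eta/2)(1-\eta)n$. Since Theorem 2.4 holds for each $\mu$ separately, the proof of Corollary 3.1 (ii) applies with this $s$. □

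## 4 Examples

### 4.1 The mean

**Example 4.1** *(The Gaussian constant)* Let $n\to\infty$ with $d=o(t)$ and $t=o(n)$. Then there are estimators $\hat\theta_n$ such that
$$\mathbb P_\mu\Big[|\hat\theta_n-\theta|>(1+o(1))\sqrt{2t/n}\Big]\le e^{-t} \tag{7}$$
uniformly over all laws on $\mathbb R^d$ with covariance at most $I$.

To see this, fix $\eta\in(0,1)$ and put
$$u:=t+\log8+d\log(5/\eta),\qquad r:=\frac{\sqrt d+\sqrt{2u}}{\sqrt{(1-\eta)n}}.$$
Gaussian concentration gives $e_G((1-\eta)n,r)\le e^{-u}$. By Corollary 3.3,
$$e(n,(1+\eta)r,0)\le\tfrac12e^{-t}+e^{-cn}<e^{-t}$$
for large $n$. Since $u/t\to1$ and $\eta$ is arbitrary, (7) follows.

Testing between two Gaussian laws shows that $\sqrt2$ cannot be improved. Thus Jung's factor can be removed completely in this regime. The argument does not settle the case in which $d$ and $t$ are comparable. ◇

**Example 4.2** *(Sparse means)* Let $\Theta$ consist of the vectors of norm at most $\rho$ with at most $j$ nonzero coordinates. If $j/d\to0$, soft thresholding has Gaussian risk at most $(2+o(1))\,j\log(d/j)/s$; see [9, Chapter 8]. Suppose also that $n\to\infty$ and $\rho\to0$. Corollary 3.1 (i) with $s=n-n^{2/3}$ gives
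$$R(n)\le(2+o(1))\,\frac{j\log(d/j)}n .$$
The Gaussian constant therefore survives with two moments and dependent coordinates. ◇

### 4.2 A nondifferentiable functional

**Example 4.3** Let $\tau(\theta)=\sum_i|\theta_i|$ on $\Theta=\mathbb R^d$, $d\ge2$. Cai and Low [2] proved that $R_G(s)$ is of order $d^2/(s\log d)$. By Corollary 3.3 and Markov's inequality, there are universal constants $c,C$ such that
$$e\Big(n,\frac{x\,d}{\sqrt{n\log d}},0\Big)\le\frac C{x^2}+e^{-cn}\qquad\text{for all }x>0\text{ and }d\le cn .$$
The plug-in estimator has error of order $d/\sqrt n$ already at $N(0,I)$. The logarithmic gain, which in [2] comes from Hermite polynomials and independent Gaussian coordinates, needs only the covariance bound. ◇

### 4.3 Covariance

**Example 4.4** Let $\mu$ be a centered law on $\mathbb R^q$ with covariance matrix $\mathcal C(\mu)$, and equip the symmetric matrices with the Frobenius norm. Suppose that, for known $K$, $\rho$ and $\mathcal C_0$,
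$$\mathrm{Var}_\mu(X_1^\top BX_1)\le K|B|^2\ \text{ for all symmetric }B,\qquad|\mathcal C(\mu)-\mathcal C_0|^2\le K\rho^2 .$$
Then $\mu\in\mathcal M_\psi$ for $\psi(x)=(xx^\top-\mathcal C_0)/\sqrt{K(1+\rho^2)}$. Let $W$ be a standard Gaussian element of the space of symmetric matrices. Any estimator of an eigenvalue, a spectral projector or another Hilbert-valued function of $\mathcal C(\mu)$ that is based on
$$\mathcal C(\mu)+\sqrt{K(1+\rho^2)/n}\;W$$
has a counterpart based on $X_1,\dots,X_n$ with at most twice the mean squared error. ◇

### 4.4 Weighted Kolmogorov balls

**Example 4.5** Let $w$ be positive, continuous and strictly increasing on $[0,\infty)$. Consider the laws on $[0,\infty)$ with $\sup_xw(x)(1-F_\mu(x))\le\kappa$. They form a ball for a weighted Kolmogorov metric of the kind used in [11]. For a grid $0=x_0<\dots<x_d$ put
$$\psi_i:=\frac{\sqrt{w(x_i)-w(x_{i-1})}}{2\sqrt\kappa}\,\mathbb 1_{(x_i,\infty)} .$$
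The ball is contained in $\mathcal M_\psi$, however fine the grid is.

Indeed, given $v\in\mathbb R^d$, let $g$ equal $|v_i|/\sqrt{w(x_i)-w(x_{i-1})}$ on $(w(x_{i-1}),w(x_i)]$ and zero elsewhere. Put $G(z):=\int_0^zg$. By the Cauchy–Schwarz and Hardy inequalities,
$$4\kappa\int\langle v,\psi\rangle^2d\mu\le\int G(w)^2d\mu\le2\kappa\int_0^\infty g(z)\frac{G(z)}z\,dz\le4\kappa\int_0^\infty g^2\,dz=4\kappa|v|^2 .$$
So the upper bounds of Section 2 apply to every function of $F_\mu(x_1),\dots,F_\mu(x_d)$. ◇

## 5 General functionals and white noise

We now let $T$ depend on $\mu$ in an arbitrary way and replace the moment bound by bounds on the density. Let $\lambda$ be a Borel probability measure on $\mathbb R^q$, let $0<c\le C<\infty$, and let $\mathcal M_0$ be any set of probability measures with
$$c\le d\mu/d\lambda\le C .$$
Let $T:\mathcal M_0\to\mathbf H$ satisfy $|T|\le M$. For instance, every V-functional with a $\lambda\otimes\lambda$-integrable kernel is bounded on $\mathcal M_0$.

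We compare three minimax mean squared errors over $\mathcal M_0$. The risk $R_{\rm iid}(n)$ refers to $n$ observations, and $R_{\rm Poi}(s)$ refers to the sample $X_1,\dots,X_{N_s}$. The risk $R_{\rm wn}(s)$ refers to the white noise model, in which one observes a Gaussian process $Y(B)$, indexed by Borel sets, with mean $\mu(B)$ and covariance $\lambda(B\cap B')/s$.

**Theorem 5.1 (Two-sided comparison)** *Under these assumptions, for every $s>0$,*
$$R_{\rm wn}(s/c)\le R_{\rm Poi}(s)\le R_{\rm wn}(s/C). \tag{8}$$
*Consequently, for every $n$,*
$$R_{\rm wn}(2n/c)-M^2(2/e)^n\le R_{\rm iid}(n)\le2R_{\rm wn}(n/C). \tag{9}$$

The proof occupies Section A.4.

**Remark 5.2** Nussbaum [21] proved that density estimation on $[0,1]$ is asymptotically equivalent to a white noise model for Hölder classes of index greater than $1/2$ that are bounded away from zero. Brown and Zhang [1] showed that equivalence fails at index $1/2$. Theorem 5.1 is weaker than equivalence: it concerns quadratic loss and leaves a factor $C/c$ in the sample size. On the other hand, it is nonasymptotic and requires no smoothness, compactness or entropy condition. ◇

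## A Remaining proofs

### A.1 Proof of Theorem 2.3

Put $\Sigma:=\int\psi\psi^\top d\mu$, so that $0\preceq\Sigma\preceq I$. Write $Af$ for $A_sf(X_1,\dots,X_{N_s})$. We first treat complex-valued $f$.

Let $f_u(y):=e^{i\langle u,y\rangle}$ for $u\in\mathbb R^d$. Integration by parts in (3) gives
$$Af_u=e^{-|u|^2/(2s)}\prod_{j=1}^{N_s}\Big(1+\frac is\langle u,\psi(X_j)\rangle\Big).$$
For every $\mu$-integrable complex function $h$, conditioning on $N_s$ shows that
$$\mathbb E_\mu\prod_{j\le N_s}h(X_j)=\exp\Big(s\int(h-1)\,d\mu\Big).$$
Taking $h=(1+is^{-1}\langle u,\psi\rangle)(1-is^{-1}\langle v,\psi\rangle)$, we obtain
$$\mathbb E_\mu\big[Af_u\,\overline{Af_v}\big]=\exp\Big(i\langle u-v,\theta\rangle-\frac{|u|^2+|v|^2}{2s}+\frac{\langle u,\Sigma v\rangle}s\Big). \tag{A.1}$$

Next realize $Y\sim N(\theta,s^{-1}I)$ as
$$Y=\theta+s^{-1/2}\Sigma^{1/2}Z+s^{-1/2}(I-\Sigma)^{1/2}Z',$$
where $Z,Z'$ are independent standard Gaussian vectors. Put $Bf:=\mathbb E[f(Y)\mid Z]$. Then
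$$Bf_u=\exp\Big(i\langle u,\theta+s^{-1/2}\Sigma^{1/2}Z\rangle-\frac{\langle u,(I-\Sigma)u\rangle}{2s}\Big),$$
and $\mathbb E[Bf_u\overline{Bf_v}]$ is also equal to the right-hand side of (A.1). By linearity,
$$\mathbb E_\mu\big[Af\,\overline{Ag}\big]=\mathbb E\big[Bf\,\overline{Bg}\big] \tag{A.2}$$
for all $f,g$ in the span of the functions $f_u$.

This span is dense in $L^2(\mathbb P_{\theta,s})$, by uniqueness of the Fourier transform. Let $f_l\to f$ in that space, with each $f_l$ in the span. Since $B$ is a contraction, (A.2) shows that $(Af_l)$ is Cauchy in $L^2(\mathbb P_\mu)$. By (4) it converges pointwise to $Af$. Hence (A.2) holds for all $f,g\in L^2(\mathbb P_{\theta,s})$.

The choice $g=1$ gives the assertion about expectations, and $g=f$ gives $\mathbb E_\mu|Af|^2\le\mathbb E_{\theta,s}|f(Y)|^2$. For $\mathbf H$-valued $f$, apply these facts to the coordinates in an orthonormal basis and sum. Since $A(f-a)=Af-a$, this proves (5).

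Finally, $\hat f_n$ is a convex combination. By Jensen's inequality,
$$\mathbb E_\mu|\hat f_n-a|^2\le\beta(s,n)\,\mathbb E_\mu\big[|Af-a|^2\mathbb 1_{\{N_s\le n\}}\big],$$
and the last assertion follows from (5). □

### A.2 Proof of Theorem 2.4

We first use the Poisson sample. For $a\in\mathcal A$, let $q_a(y)$ be the probability that $D=a$ when $Y=y$, and put
$$\pi_a:=A_sq_a(X_1,\dots,X_{N_s}).$$
Since $p_x$ is integrable with integral one, the series $\sum_a\pi_a$ converges absolutely and equals one. Given the sample, choose $\hat D=a$ with probability
$$\pi_a^2\Big/\sum_{a'\in\mathcal A}\pi_{a'}^2 .$$

Fix $\mu$ and $F$, and let $\delta:=\mathbb P_{\theta(\mu),s}[D\notin F]$. Define
$$u:=\sum_{a\notin F}\pi_a,\qquad b:=\#F\sum_{a\notin F}\pi_a^2 .$$
Apply (5) to $\sum_{a\notin F}q_a$ and to each $q_a$. These functions take values in $[0,1]$, so
$$\mathbb E_\mu u^2\le\delta,\qquad\mathbb E_\mu b\le\#F\,\delta .$$

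The Cauchy–Schwarz inequality gives both $\#F\sum_{a\in F}\pi_a^2\ge(1-u)^2$ and
$$(b+u^2)\big((1-u)^2+b\big)\ge\big(\sqrt b\,(1-u)+u\sqrt b\big)^2=b .$$
If $b=0$, the conditional probability of $\{\hat D\notin F\}$ is zero. Otherwise it is at most
$$\frac b{b+(1-u)^2}\le b+u^2 .$$
Thus $\mathbb P_\mu[\hat D\notin F]\le(\#F+1)\delta$.

To obtain $\hat D_n$, draw the number of observations to be used from the law of $N_s$ conditioned on $N_s\le n$. This multiplies the bound by at most $\beta(s,n)\le2$. □

### A.3 Proof of Theorem 2.5

A signed measure can have a vanishing second moment about two distant points. The next lemma shows that this cannot happen for a whole range of moments. Tensor powers of $\mathbf H$ carry their Hilbert norms.

**Lemma A.1** *Let $\pi$ be a finite signed Borel measure on $\mathbf H$ with $\pi(\mathbf H)=1$ and $\int|h|^{2k}\,|\pi|(dh)<\infty$. Put*
$$Q(a):=\max_{k\le j\le2k}\Big|\int(h-a)^{\otimes j}\,\pi(dh)\Big|^{1/j}.$$
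*Then $|a-b|\le(2+2\sqrt2)\max\{Q(a),Q(b)\}$ for all $a,b\in\mathbf H$.*

**Proof** We may assume that $L:=|a-b|>0$. Put $q:=\max\{Q(a),Q(b)\}$, $v:=(b-a)/L$ and $\xi(h):=\langle h-a,v\rangle$. Then $L-\xi(h)=\langle b-h,v\rangle$, so that
$$\Big|\int\xi^j\,d\pi\Big|\le q^j,\qquad\Big|\int(L-\xi)^j\,d\pi\Big|\le q^j\qquad(k\le j\le2k).$$
Since $\pi(\mathbf H)=1$,
$$L^{2k}=\sum_{j=0}^{2k}\binom{2k}j\int\xi^j(L-\xi)^{2k-j}\,d\pi .$$
For $j\ge k$, expand the second factor in powers of $\xi$. Only moments of orders between $k$ and $2k$ occur, so the integral has modulus at most
$$q^j(L+q)^{2k-j}\le q^k(L+q)^k .$$
For $j<k$, exchange the roles of $\xi$ and $L-\xi$ to get the same bound. Summing gives $L^2\le4q(L+q)$, which is the claim. □

The second lemma is deterministic. It is a variant of the usual block selection arguments.

**Lemma A.2** *Let $n\ge4k$ and $n':=2k\lfloor n/(4k)\rfloor$, so that $n'\ge n/4$. Let $U$ be an estimator on $S^{n'}$ with values in a separable normed space. There are an estimator $\hat T_n$ on $S^n$ and $\binom{4k}{2k}$ index sets $J$ of size $n'$ such that*
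$$\|\hat T_n(x')-a\|\le3\max_J\|U(x_J)-a\|$$
*for every $a$, whenever $x$ and $x'$ differ in at most $k$ places.*

**Proof** Fix $4k$ disjoint blocks of $\lfloor n/(4k)\rfloor$ indices, and let $J$ range over the unions of $2k$ blocks. If $U$ is randomized, use the same realization of its randomization throughout. For each union $K$ of $3k$ blocks, compute the diameter of $\{U(x'_J):J\subset K\}$. Select the first $K$ with minimal diameter, and return $U(x'_J)$ for the first $J\subset K$.

Put $r:=\max_J\|U(x_J)-a\|$. There is a union $K_0$ of $3k$ blocks on which $x$ and $x'$ agree. Its diameter is at most $2r$, and hence so is that of the selected $K$. The intersection $K\cap K_0$ contains a union $J_0$ of $2k$ blocks. The returned value is within $2r$ of $U(x'_{J_0})=U(x_{J_0})$, which is within $r$ of $a$. □

To prove the theorem, put $s:=n/4$. We may assume that $r_k(\mu)<\infty$ for at least one $\mu$. Given a finite sample $x$, let $\pi$ be the image of $p_x(y)\,dy$ under $f$. By (4), applied to $|f|^{2k}$, it satisfies the assumptions of Lemma A.1.

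The function $Q$ is continuous. If $\inf Q>0$, let $U$ be the first element of a fixed dense sequence in $\mathbf H$ with $Q(U)\le1.03\inf Q$. If $\inf Q=0$, take for each $l$ the first element with $Q\le1/l$. These elements form a Cauchy sequence by Lemma A.1, and we let $U$ be its limit. In both cases $U$ is a measurable function of $x$, and
$$|U-a|\le5\,Q(a)\qquad\text{for all }a\in\mathbf H .$$

Fix $\mu$ with $r:=r_k(\mu)<\infty$ and put $a:=T(\mu)$. We have
$$\int(h-a)^{\otimes j}\,\pi(dh)=A_s\big[(f-a)^{\otimes j}\big](x),\qquad\big|(f-a)^{\otimes j}\big|=|f-a|^j .$$
For the Poisson sample, Jensen's inequality and (5) therefore give
$$\mathbb E_\mu Q(a)^{2k}\le\sum_{j=k}^{2k}\big(\mathbb E_{\theta(\mu),s}|f(Y)-a|^{2j}\big)^{k/j}\le(k+1)\,r^{2k}.$$
Since $s\le n'$, conditioning on $N_s\le n'$ turns $U$ into a randomized estimator on $S^{n'}$ with
$$\mathbb E_\mu|U-a|^{2k}\le2(k+1)(5r)^{2k}.$$

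Apply Lemma A.2 and put $\Delta:=3\max_J|U(X_J)-a|$. Using $\binom{4k}{2k}\le16^k/2$ and $k+1\le2^k$, we find
$$\mathbb E_\mu\Delta^{2k}\le32^k(15r)^{2k}\le(85r)^{2k}. \qquad\square$$

### A.4 Proof of Theorem 5.1

*Reduction to finite partitions.* In both models we may restrict attention to nonrandomized estimators of norm at most $M$. In the Poisson model we may also assume that they depend only on the point process $\sum_{j\le N_s}\delta_{X_j}$, which is sufficient.

Take as reference law the one that corresponds to $\mu=\lambda$. In either model with parameter $s'$, the likelihood ratio of $\mu$ has second moment
$$\exp\Big(s'\int(d\mu/d\lambda-1)^2\,d\lambda\Big)$$
under the reference law, and this is bounded over $\mathcal M_0$.

Choose refining finite partitions that generate the Borel sets. Under the reference law, the conditional expectations of a bounded estimator given the cell counts, or given the values of $Y$ on the cells, converge to that estimator in $L^4$. By the Cauchy–Schwarz inequality they converge in $L^2$ uniformly over $\mu\in\mathcal M_0$. It therefore suffices to transfer estimators that depend on a single finite partition $S_1,\dots,S_d$. Cells with $\lambda(S_i)=0$ can be dropped.

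*Upper bound in (8).* Put $\psi_i:=\mathbb 1_{S_i}/\sqrt{C\lambda(S_i)}$. Then $\int\psi\psi^\top d\mu$ is diagonal with entries at most one, so $\mathcal M_0\subset\mathcal M_\psi$. In the white noise model with parameter $s/C$, the vector $\big(Y(S_i)/\sqrt{C\lambda(S_i)}\big)_i$ has law $N(\theta(\mu),s^{-1}I)$. The bound follows from (5).

*Lower bound in (8).* The cell counts $K_i$ are independent Poisson variables with means $m_i:=s\mu(S_i)$. In the white noise model with parameter $s/c$, the variables $Z_i:=sY(S_i)$ are independent and normal, with means $m_i$ and known variances $\sigma_i^2:=sc\lambda(S_i)\le m_i$. For $u\in(-1,0]^d$ define the statistics
$$\chi_u:=\prod_i(1+u_i)^{K_i},\qquad\chi'_u:=\exp\Big(\sum_i\big(u_iZ_i-\sigma_i^2u_i^2/2\big)\Big).$$
The Poisson and Gaussian generating functions give
$$\mathbb E[\chi_u\chi_v]-\mathbb E[\chi'_u\chi'_v]=e^{\langle u+v,m\rangle}\,e^{\sum_i\sigma_i^2u_iv_i}\Big(e^{\sum_i(m_i-\sigma_i^2)u_iv_i}-1\Big).$$
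Each of the three factors is a positive semidefinite kernel in $(u,v)$, and hence so is their product. Since $\chi_0=\chi'_0=1$, it follows that
$$\mathbb E\Big|\sum_lh_l\chi'_{u_l}-T(\mu)\Big|^2\le\mathbb E\Big|\sum_lh_l\chi_{u_l}-T(\mu)\Big|^2 \tag{A.3}$$
for all $\mu\in\mathcal M_0$ and all finite families $h_l\in\mathbf H$, $u_l\in(-1,0]^d$.

It remains to approximate a bounded function of the counts by sums $\sum_lh_l\chi_{u_l}$, in $L^2$ and uniformly in $\mu$. The total count has the law of $N_s$ for every $\mu$, so we may first pass to a finitely supported function on $\mathbb N_0^d$. The functions $\chi_u$ with $u\in(-1,0)^d$ span a subalgebra of $c_0(\mathbb N_0^d)$ that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, this algebra approximates the indicator of each point uniformly. Together with (A.3), this proves the lower bound.

*Proof of (9).* Conditioning on $N_n\le n$ gives $R_{\rm iid}(n)\le2R_{\rm Poi}(n)$. In the other direction, given a Poisson sample of mean size $2n$, use its first $n$ points if there are that many, and return zero otherwise. This gives
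$$R_{\rm Poi}(2n)\le R_{\rm iid}(n)+M^2\,\mathbb P[N_{2n}<n].$$
Chernoff's bound yields $\mathbb P[N_{2n}<n]\le(2/e)^n$, and (9) follows from (8). □
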